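# Polynomial-time algorithms for bilevel variational inequalities that are pseudomonotone at both levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel variational inequalities with two Lipschitz continuous pseudomonotone operators on a convex body in $\mathbb R^d$, given by a separation or projection oracle. Accuracy is measured by the dual gaps of the two levels, and arithmetic is exact. We give a deterministic algorithm that reaches relative accuracy $\varepsilon$ in time polynomial in $d$, in $\log(1/\varepsilon)$ and in the logarithm of the aspect ratio of the body. It needs neither an error bound nor the Lipschitz constants. Up to logarithmic factors, it evaluates the upper operator $d$ times and the lower operator $d^2$ times. If the upper operator is strongly monotone with known constants and condition number $\kappa$, then $\kappa d$ lower evaluations suffice, again up to logarithms. At high accuracy, no deterministic method has a better dependence on $d$. The main tool is a polynomial-time separation oracle for a convex set lying between the exact and the approximate solution sets of a pseudomonotone problem.

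**Keywords** Bilevel variational inequality · Pseudomonotone mapping · Dual gap · Cutting-plane method · Separation oracle

**Mathematics Subject Classification** 47J20 · 65K15 · 90C33 · 90C60

## 1 Introduction

Let $C\subset\mathbb R^d$ be a compact convex set with nonempty interior. A mapping $M:C\to\mathbb R^d$ is *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge 0$ for all $x,y\in C$. Write $\Omega$ for the solution set of the problem

$$\text{find } y^*\in C \text{ such that } \langle My^*,z-y^*\rangle\ge0\quad\forall z\in C. \tag{VIP}$$

Given a second mapping $S$, the bilevel problem is

$$\text{find } x^\dagger\in \Omega \text{ such that } \langle Sx^\dagger,y-x^\dagger\rangle\ge0\quad\forall y\in \Omega. \tag{BVIP}$$

The usual accuracy measures for (BVIP) are the *dual gaps*

$$G_M(x)=\max_{y\in C}\langle My,x-y\rangle,\qquad G_S(x)=\max_{y\in\Omega}\langle Sy,x-y\rangle .$$

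For continuous pseudomonotone $M$ and $S$, a point of $C$ solves (BVIP) exactly when both gaps are nonpositive. We ask how much work is needed to make them small.

Many methods for (BVIP) follow an extragradient-type step [2, 3] for $M$ by Yamada's steepest descent step [4] for $S$. Thong and Hieu [5], and then Tan, Qin and Yao [1], proved strong convergence of such schemes in Hilbert space. They assume that $M$ is pseudomonotone and sequentially weakly continuous, that $S$ is strongly monotone, and that both are Lipschitz. The algorithms of [1] add inertia for speed and do not need the Lipschitz constant of $M$. These results do not bound the work, and Example 4.1 shows that the algorithms of [1] have no uniform rate for $G_M$, even when $d=1$. When both operators are monotone, bounds polynomial in $1/\varepsilon$ are known [6, 7].

Bounds polynomial in $\log(1/\varepsilon)$ come from cutting-plane methods. Nemirovski, Onn and Rothblum [8] compute points $z_i$ and convex weights $\lambda_i$ with

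$$\sum_i\lambda_i\langle Mz_i,z_i-y\rangle\le\varepsilon\quad\forall y\in C. \tag{1.1}$$

If $M$ is monotone, then $\sum_i\lambda_iz_i$ has dual gap at most $\varepsilon$. Applying the method to $M+\sigma S$, with $\sigma$ small, handles two monotone levels. Neither step is available under pseudomonotonicity: the averaging argument uses monotonicity, and a sum of pseudomonotone mappings need not be pseudomonotone.

Beyond monotonicity, Goffin, Marcotte and Zhu [9] analyzed a cutting-plane method under a strengthened form of pseudomonotonicity, and Dang and Lan [10] bounded the residual of extragradient methods. The closest result is due to Anagnostides, Farina, Sandholm and Zhang [11]. For Lipschitz $M$ with a Minty solution, they make the *primal* gap $\max_{y\in C}\langle Mx,x-y\rangle$ small in polynomial time; see [12] for inclusions with a resolvent oracle. They also show that, under the same hypothesis, a small dual gap can require exponentially many evaluations [11, Proposition 1.15]. For Lipschitz pseudomonotone $M$, the dual gap controls the primal gap but not conversely (Remark 3.2 and Example 4.1).

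This paper shows that pseudomonotonicity at both levels suffices for polynomial time. Let $C$ have diameter at most $1$ and contain a ball of radius $\rho$, and put $\Lambda=\log(d/(\rho\varepsilon))$. For Lipschitz pseudomonotone operators and relative accuracy $\varepsilon$, we prove the following.

1. The dual gap of (VIP) can be made small with $O(d\Lambda^2)$ evaluations of $M$ (Corollary 3.1).
2. At essentially this cost per query, one can simulate an exact separation oracle for a convex set that contains $\Omega$ and consists of approximate solutions (Theorem 3.2).
3. Both gaps of (BVIP) can be made small with $O(d\Lambda^2)$ evaluations of $S$ and $O(d^2\Lambda^4)$ evaluations of $M$ (Theorem 3.3).
4. If $S$ is strongly monotone, as in [1], with condition number $\kappa$, then $\kappa d$ evaluations of $M$ suffice up to logarithmic factors (Theorem 3.4).

All four algorithms use polynomially many exact arithmetic operations. To our knowledge, even the first statement is new.

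Two ideas carry the proofs. First, an exact solution on a neighborhood of the points in (1.1) is an approximate solution on all of $C$. This replaces averaging. Second, the cuts for $\Omega$ can be chosen so that they never remove a point accepted earlier. This gives the upper level a fixed convex domain.

Section 2 collects known facts. Section 3 presents the algorithms and their analysis. Section 4 contains two examples, including a lower bound. Section 5 treats optimal control, and Section 6 concludes.

## 2 Preliminaries

We write $B(x,r)$ for the closed ball, $P_X$ for the metric projection, and $\sigma_X(g)=\max_{u\in X}\langle g,u\rangle$.

A *separation oracle* for $X$, queried at $z$, either confirms that $z\in X$ or returns a unit vector $g$ with $\langle g,u-z\rangle<0$ for all $u\in X$. One projection provides such an answer, since $g$ may be taken along $z-P_Xz$.

We count operator evaluations, oracle calls and exact real operations, including square roots. We use the standard fact that the ellipsoid method minimizes an explicit Lipschitz convex function over a ball or simplex to any additive error. Its time is polynomial in the dimension and in the logarithm of the ratio of the function's range to that error [13].

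**Lemma 2.1** ([14, 15]). *Let $U$ be nonempty, compact and convex, and let $M$ be continuous and pseudomonotone on $U$. Then the set $\operatorname{Sol}(M,U)$ of solutions of the variational inequality on $U$ is nonempty, and*

$$\operatorname{Sol}(M,U)=\{q\in U:\langle Mz,z-q\rangle\ge0\ \ \forall z\in U\}.$$

Taking the contrapositive in the definition of pseudomonotonicity gives

$$\langle My,z-y\rangle>0\ \Longrightarrow\ \langle Mz,z-y\rangle>0. \tag{2.1}$$

The next lemma combines Vaidya's method with the accuracy certificates of [8].

**Lemma 2.2.** *Let $0<\nu\le1/2$. There is a deterministic routine $\mathrm{CP}(x,\delta)$ that adaptively queries at most $N(\nu)=O(d\log(d/\nu))$ points $z_i\in B(x,\delta)$ and receives an arbitrary unit vector $g_i$ at each. It returns convex weights $\lambda_i$ such that*

$$\ell(u):=\sum_i\lambda_i\langle g_i,z_i-u\rangle\le\nu\delta\quad\forall u\in B(x,\delta). \tag{2.2}$$

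*Its arithmetic cost is polynomial in $d$ and $\log(1/\nu)$.*

*Proof.* Rescale so that $x=0$ and $\delta=1$. Vaidya's method [16] has the following property (see also [17]). Given a separation oracle for a convex subset of $B(0,1)$ that contains a ball of radius $\nu/4$, it queries a point of that subset within $N(\nu)$ calls, at polynomial arithmetic cost.

Run it for $N(\nu)$ calls. Answer queries outside $B(0,1)$ by the outward normal, and the others by $g_i$. Suppose that some $u\in B(0,1)$ has $\langle g_i,z_i-u\rangle>\nu/2$ for all $i$. Then every answer strictly separates its query from the ball $B((1-\nu/4)u,\nu/4)\subset B(0,1)$, which is impossible.

By the minimax theorem, the convex function $\sum_i\lambda_i\langle g_i,z_i\rangle+\|\sum_i\lambda_ig_i\|$ therefore has minimum at most $\nu/2$ on the simplex. Minimize it to within $\nu/2$. ∎

## 3 Main results

We work under the following conditions.

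- **(C1)** $C\subset\mathbb R^d$ is compact and convex, $0\in C$, and $\operatorname{diam}C\le1$. It contains a ball of known radius $\rho>0$ and is given by a separation oracle.
- **(C2)** $M$ is pseudomonotone and $L_M$-Lipschitz on $C$, and $\|Mx\|\le L_M$ on $C$.
- **(C3)** $S$ is pseudomonotone and $L_S$-Lipschitz on $C$, and $\|Sx\|\le L_S$ on $C$.

The constants $L_M$ and $L_S$ need not be known. For $0<\varepsilon<1$, an *$\varepsilon$-solution* of (BVIP) is a point $x\in C$ with

$$G_M(x)\le L_M\varepsilon,\qquad G_S(x)\le L_S\varepsilon .$$

The function $G_M$ is convex and $L_M$-Lipschitz on $\mathbb R^d$, and it vanishes on $\Omega$.

### 3.1 Two geometric lemmas

For $X\subset C$, put

$$E(X)=\{u\in C:\langle Mz,z-u\rangle>0\ \ \forall z\in X\}.$$

Let $w(X)$ be the supremum of the radii of the balls contained in $E(X)$, with $w(X)=0$ if there are none.

**Lemma 3.1.** *Assume (C1) and (C2). If $x\in C$ and $X\subset C\cap B(x,\delta)$, then*

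$$G_M(x)\le L_M\big(\delta+2w(X)/\rho\big).$$

*Proof.* Suppose that $\langle My,x-y\rangle>L_M(\delta+2s)$ for some $y\in C$ and $s>0$. The left side is at most $L_M$, so $s<1$. Let $B_0\subset C$ be a ball of radius $\rho$. The ball $y+s(B_0-y)$ lies in $C\cap B(y,s)$. For $y'$ in this ball and $z\in X$,

$$\langle My',z-y'\rangle\ge\langle My,z-y'\rangle-L_Ms\ge\langle My,x-y\rangle-L_M(\delta+2s)>0 .$$

By (2.1), $y'\in E(X)$. Hence $s\rho\le w(X)$, and the bound follows. ∎

The next lemma transfers the smallness of $w$ from a possibly large set $Z$ to a small ball around a local solution. Its proof uses the three-point case of proper quasimonotonicity [18].

**Lemma 3.2.** *Assume (C1) and (C2). Let $\emptyset\ne Z\subset C$ and $0<\theta<1$. Let $U\subset C$ be a closed convex set containing $z+\theta(u-z)$ for all $z\in Z$ and $u\in C$. Then every $q\in\operatorname{Sol}(M,U)$ satisfies*

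$$w\big(C\cap B(q,\theta)\big)\le\theta^{-2}w(Z).$$

*Proof.* Take $u\in E(C\cap B(q,\theta))$ and $z\in Z$, and put

$$y=(1-\theta)q+\theta(1-\theta)z+\theta^2u .$$

Then $y\in U\cap B(q,\theta)$. Thus $\langle My,y-q\rangle\ge0$ by Lemma 2.1, and $\langle My,y-u\rangle>0$ by the choice of $u$. Since

$$(1-\theta)(y-q)+\theta(1-\theta)(y-z)+\theta^2(y-u)=0,$$

we get $\langle My,z-y\rangle>0$. By (2.1), $\langle Mz,z-y\rangle>0$.

Let $\beta=\theta^2/(1-\theta+\theta^2)\in[\theta^2,1]$ and $u'=q+\beta(u-q)\in C$. Then $z-y=(1-\theta+\theta^2)(z-u')$, so $\langle Mz,z-u'\rangle>0$. The point $u'$ does not depend on $z$, and hence $u'\in E(Z)$. Therefore $E(Z)$ contains a homothetic copy of $E(C\cap B(q,\theta))$ with ratio $\beta\ge\theta^2$. ∎

### 3.2 The search-or-separate algorithm

Let $A\subset\mathbb R^d$ be finite and nonempty. Let the *target* $T$ be a closed ball, possibly of radius zero, or a nonempty intersection of such a ball with a closed half-space. Then $\sigma_T$ and $P_T$ have closed forms. Define

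$$\varphi_z(g)=\min_{a\in A\cup\{z\}}\langle g,a\rangle-\sigma_T(g),\qquad D(z)=\operatorname{dist}\big(T,\operatorname{conv}(A\cup\{z\})\big).$$

The function $\varphi_z$ is concave and positively homogeneous. By the minimax theorem,

$$D(z)=\max_{\|g\|\le1}\varphi_z(g). \tag{3.1}$$

The following algorithm either finds an approximate solution $z$ with $D(z)$ small, or separates $T$ from $A\cup\Omega$.

---

**Algorithm 3.1** $\mathrm{Search}(T,A,\xi)$, where $0<\xi<1$.

**Initialization.** Let $\theta$ be the largest power of $1/2$ such that

$$\theta\le\rho/10,\qquad 3n\theta\le\xi,\qquad\text{where } n=257\,(1+\log_2(1/\theta))\,N(\theta^9).$$

Use $\nu=\theta^9$ in all runs of CP.

**Answering rule.** Number the queries of all runs consecutively. Answer the $m$-th query $z$ by the first rule that produces a vector. The letter of that rule is the *type* of the query.

- **(C)** If $z\notin C$, use the vector given by the oracle for $C$.
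- **(T)** If an earlier type T query $z'$ of the current stage had an answer $g$ with $\langle g,z-z'\rangle>0$, repeat $g$. Otherwise compute $g$ with $\|g\|\le1$ and $\varphi_z(g)\ge D(z)-\theta$. If $\varphi_z(g)\ge(2m-1)\theta$, answer $g/\|g\|$ and call this answer *new*.
- **(B)** If the stage has center $c$ and radius $R$, and $\|z-c\|>R$, answer $(z-c)/\|z-c\|$.
- **(M)** If $Mz=0$, stop and return $z$. Otherwise answer $Mz/\|Mz\|$.

**Stage $j=0,1,2,\dots$**

**Step 1.** If $j=0$, run $\mathrm{CP}(0,1)$ without rule (B). If $j\ge1$, choose $c\in Z_{j-1}$, set $R=2^{2-j}$, $\delta=R/8$ and $x=c$, and run $\mathrm{CP}(x,\delta)$. In the latter case, as long as $\bar g=\sum_i\lambda_ig_i$ satisfies $\|\bar g\|>2\nu$, replace $x$ by $x-\frac{\delta}{2}\bar g/\|\bar g\|$ and run $\mathrm{CP}(x,\delta)$ again.

The remaining steps refer to the last run of the stage. Let $I_B$ and $I_T$ index its queries of types B and T, and let $\mu_B$ and $\mu_T$ be their total weights.

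**Step 2.** If $\mu_B\ge\theta^6$, return the point $\mu_B^{-1}\sum_{I_B}\lambda_iz_i$.

**Step 3.** If $\mu_T\ge\theta^4$, return

$$H=\Big\{u:\ \mu_T^{-1}\sum_{I_T}\lambda_i\big(\langle g_i,u\rangle-\sigma_T(g_i)\big)\ge\theta/2\Big\}.$$

**Step 4.** Let $Z_j$ be the set of type M queries of the last run. If $2^{-j}\le\theta$, return any point of $Z_j$. Otherwise go to stage $j+1$.

---

**Remark 3.1.** Only the directions of the values of $M$ are used. The alternative in Step 1, between a deep cut and a short convex combination of nearby values, goes back to Konnov's combined relaxation methods [19]. The shrinking balls play a role similar to recursive regularization [20], but they preserve pseudomonotonicity.

**Theorem 3.1.** *Assume (C1) and (C2). Algorithm 3.1 returns either*

*(a) a point $\hat q\in C$ with $G_M(\hat q)\le L_M\xi$ and $D(\hat q)\le\xi$, or*

*(b) a closed half-space that contains $A\cup\Omega$ and is disjoint from $T$.*

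*It uses at most $n=O(d\log^2(d/(\rho\xi)))$ oracle calls and at most $n$ evaluations of $M$. If $T\cup A\subset B(0,r)$ with $r\ge1$, its arithmetic cost is polynomial in $d$, $|A|$ and $\log(r/(\rho\xi))$.*

*Proof.* The choice of $\theta$ gives $\theta\le1/20$ and $\log(1/\theta)=O(\log(d/(\rho\xi)))$. For the last run of a stage, split the function in (2.2) as $\ell=\ell_0+\ell_T+\ell_B$, where $\ell_0$ collects types C and M. Queries of types T and B lie in $C$, so

$$|\ell_T|\le\mu_T\quad\text{and}\quad|\ell_B|\le\mu_B\quad\text{on } C. \tag{3.2}$$

Say that a query *passes* if neither (C) nor (T) answers it. We prove four claims. Claims 2 and 3 are proved together by induction on the stage.

**Claim 1.** *The sublevel sets of $D$ are convex. Every type T answer $g$ at $z$ satisfies $\varphi_z(g)\ge\theta$. If the $m'$-th query $z'$ passes, then $D(z')\le2m'\theta$, and every later new answer $g$, at a point $z$, satisfies*

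$$\langle g,z'-z\rangle\le-\theta. \tag{3.3}$$

By (3.1), the set $\{D\le s\}$ is the intersection of the sets $\{z:\langle g,z\rangle-\sigma_T(g)\le s\}$ over all $g$ with $\|g\|\le1$ and $\min_{a\in A}\langle g,a\rangle-\sigma_T(g)>s$. So it is convex.

A new answer satisfies $\varphi_z(g)\ge(2m-1)\theta\ge\theta$. A repeated answer inherits the bound $\theta$, because $\langle g,z\rangle$ has increased. The bound on $D(z')$ is immediate from rule (T).

Now let $g$ be a new answer to query number $m>m'$. Then $\varphi_{z'}(g)\le(2m-2)\theta$, whereas $\varphi_z(g)\ge(2m-1)\theta$. The minimum defining $\varphi_{z'}(g)$ is therefore attained at $z'$, and (3.3) follows.

**Claim 2.** *Each stage has at most $257$ runs, and its last run satisfies*

$$\ell(u)\le5\nu\quad\forall u\in C. \tag{3.4}$$

For $j=0$, this follows from (2.2), since $C\subset B(0,1)$.

Let $j\ge1$. At any moment of the stage, let $U$ be the intersection of $C\cap B(c,R)$ with the half-spaces $\{u:\langle g,u-z\rangle\le0\}$ given by the type T answers of this stage so far. Repeated answers give redundant half-spaces.

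By Claim 3 for stage $j-1$, the set $Z_{j-1}$ is nonempty and lies in $B(c,R/2)$. Also $\theta<R/2$, since the algorithm did not stop there. Together with (3.3), this gives

$$z+\theta(u-z)\in U\quad\forall z\in Z_{j-1},\ u\in C. \tag{3.5}$$

In particular $U\neq\emptyset$. Every type M query of the stage lies in $U$: it satisfies the earlier half-spaces by rule (T), and the later ones by (3.3).

Choose $q\in\operatorname{Sol}(M,U)$. Every query $z$ of the stage so far, with answer $g$, satisfies

$$\langle g,z-q\rangle\ge0. \tag{3.6}$$

For type M this is Lemma 2.1. For the other types it holds because $q\in U$.

Consider one run. Inequality (2.2) says that $\ell(x)+\delta\|\bar g\|\le\nu\delta$, and (3.6) gives $\ell(q)\ge0$. If $\|\bar g\|>2\nu$, then

$$\langle\bar g,x-q\rangle=\ell(q)-\ell(x)\ge\delta\|\bar g\|/2 .$$

Each update of $x$ therefore lowers $\|x-q\|^2$ by at least $\delta^2/4=R^2/256$. Initially $\|x-q\|\le R$. Forming $U$ just after a 257th update would give a contradiction, so there are at most 256 updates.

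From now on, $U$ and $q$ refer to the end of the stage. In the last run, $\|x-q\|\le\|c-q\|\le1$. Hence, for $u\in C$,

$$\ell(u)\le\nu\delta+2\nu\|x-u\|\le5\nu .$$

**Claim 3.** *If Step 4 is reached, then $w(Z_j)\le4\theta^4$, $Z_j\ne\emptyset$ and $\operatorname{diam}Z_j\le2^{-j}$.*

Here $\mu_B<\theta^6$ and $\mu_T<\theta^4$, so types C and M have total weight at least $1/2$. Suppose that $B(b,s)\subset E(Z_j)$. Testing an answer of type C or M at the point $b+sg_i$ gives $\langle g_i,z_i-b\rangle\ge s$. By (3.2) and (3.4),

$$s/2\le\ell_0(b)\le5\theta^9+\theta^6+\theta^4\le2\theta^4 .$$

Thus $w(Z_j)\le4\theta^4$. Since $w(\emptyset)\ge\rho>4\theta^4$, the set $Z_j$ is nonempty. Its diameter is at most $1$ for $j=0$, and at most $2\delta=2^{-j}$ for $j\ge1$.

There are at most $1+\log_2(1/\theta)$ stages. Hence there are at most $n$ queries, and the cost bounds follow.

**Claim 4.** *Every output satisfies (a) or (b).*

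A returned point is a convex combination of queries that passed. It lies in $C$, and Claim 1 gives $D\le2n\theta\le\xi$ there. It remains to bound the gaps and to check the half-space.

*Return in rule (M) or Step 4.* If $Mz=0$, then $z\in\Omega$. A point returned in Step 4 has gap at most $L_M(\theta+8\theta^4/\rho)\le L_M\xi$, by Lemma 3.1 and Claim 3.

*Return in Step 2.* Here $j\ge1$. For $i\in I_B$, we have $\|q-c\|\le\|z_i-c\|\le1$. Expanding $\|q-c\|^2$ around $z_i$ gives

$$\|z_i-q\|^2\le2\langle z_i-c,z_i-q\rangle\le2\langle g_i,z_i-q\rangle .$$

By (3.6) and (3.4), $\ell_B(q)\le\ell(q)\le5\nu$. The returned point $\hat q$ therefore satisfies

$$\|\hat q-q\|^2\le10\nu/\theta^6\le\theta^2 .$$

By (3.5), Lemma 3.2 applies with $Z=Z_{j-1}$ and gives $w(C\cap B(q,\theta))\le4\theta^2$. Lemma 3.1 yields $G_M(q)\le L_M(\theta+8\theta^2/\rho)\le2L_M\theta$. Thus $G_M(\hat q)\le3L_M\theta\le L_M\xi$.

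*Return in Step 3.* Write $H=\{f\ge\theta/2\}$, where $f$ is the affine function in its definition. We have $f\le0$ on $T$, and $f\ge\theta$ on $A$ by Claim 1. Let $\omega\in\Omega$. Lemma 2.1 gives $\ell_0(\omega)\ge0$, so $\ell_T(\omega)\le5\nu+\mu_B\le2\theta^6$. By Claim 1,

$$f(\omega)=\mu_T^{-1}\sum_{I_T}\lambda_i\big(\langle g_i,z_i\rangle-\sigma_T(g_i)\big)-\mu_T^{-1}\ell_T(\omega)\ge\theta-2\theta^2\ge\theta/2 .$$

This proves (b) and completes the proof. ∎

If $T=A=\{0\}$, outcome (b) is impossible. This solves the single-level problem.

**Corollary 3.1.** *Under (C1) and (C2), a point $x\in C$ with $G_M(x)\le L_M\varepsilon$ can be computed with $O(d\Lambda^2)$ evaluations and oracle calls. The arithmetic cost is polynomial in $d$ and $\Lambda$.*

### 3.3 A separation oracle and the bilevel problem

A test that accepts approximate solutions and cuts other points off from $\Omega$ may later cut off a point that it has accepted. A solver for $S$ would then have no fixed domain on which to use Lemma 2.1. The set $A$ prevents this.

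---

**Algorithm 3.2** Separation oracle for the solution set.

**Initialization.** By Corollary 3.1, compute $q_0\in C$ with $G_M(q_0)\le L_M\varepsilon/4$. Set $A=\{q_0\pm(\varepsilon/4)e_i:1\le i\le d\}$, where $(e_i)$ is the standard basis.

Answer the $t$-th query $p_t$ by the first applicable step.

**Step 1.** If $p_t\notin C$, return the answer of the oracle for $C$.

**Step 2.** If Step 3 returned $g_s$ at an earlier query $p_s$, and $\langle g_s,p_t-p_s\rangle\ge0$, return $g_s$.

**Step 3.** Run $\mathrm{Search}(\{p_t\},A,\xi_t)$ with $\xi_t=\varepsilon/(4t^2)$. In case (a), add $p_t$ to $A$ and confirm membership. In case (b), return the outward unit normal $g_t$ of the half-space.

---

**Theorem 3.2.** *Assume (C1) and (C2). For any adaptively chosen queries and any $t$, there is a compact convex set $K_t$ with the following properties.*

*(i) $\Omega\cup\{q_0\}\subset K_t\subset\{x\in C:G_M(x)\le L_M\varepsilon\}$.*

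*(ii) $K_t$ contains a ball of radius $\rho'=\rho\varepsilon/(4\sqrt d)$.*

*(iii) The first $t$ answers are correct answers of a separation oracle for $K_t$.*

*The $t$-th answer uses $O(d\log^2(dt/(\rho\varepsilon)))$ evaluations of $M$ and oracle calls for $C$. Its arithmetic cost is polynomial in $d$, $t$ and $\Lambda$.*

*Proof.* Let $A_t$ be the set $A$ after $t$ queries, and put $K_t=C\cap\operatorname{conv}(A_t\cup\Omega)$.

On $A_0$ we have $G_M\le L_M\varepsilon/2$. An accepted point $p_s$ is within $\xi_s$ of $\operatorname{conv}(A_{s-1}\cup\{\hat q\})$, where $G_M(\hat q)\le L_M\xi_s$. Since $G_M$ is convex and $L_M$-Lipschitz, induction gives

$$\max_{A_t}G_M\le L_M\Big(\frac\varepsilon2+\sum_{s\le t}\xi_s\Big)\le L_M\varepsilon .$$

This proves (i).

The hull of $A_0$ contains $B(q_0,\tau)$ with $\tau=\varepsilon/(4\sqrt d)$. Hence $K_t$ contains $q_0+\tau(C-q_0)$, which gives (ii).

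Suppose that Step 3 returned $g_s$. By Theorem 3.1, $\langle g_s,u-p_s\rangle<0$ for all $u\in A_{s-1}\cup\Omega$. Points accepted later satisfy the same inequality because they passed Step 2. So it holds on $K_t$, and the vectors returned in Steps 2 and 3 are correct. Those returned in Step 1 are correct because $K_t\subset C$. Accepted points belong to $K_t$. This proves (iii), and the costs follow from Theorem 3.1. ∎

We can now state the main result.

**Theorem 3.3.** *Assume (C1)–(C3). A deterministic algorithm computes an $\varepsilon$-solution of (BVIP) with $O(d\Lambda^2)$ evaluations of $S$, and with $O(d^2\Lambda^4)$ evaluations of $M$ and oracle calls for $C$. Its arithmetic cost is polynomial in $d$ and $\Lambda=\log(d/(\rho\varepsilon))$.*

*Proof.* Run the algorithm of Corollary 3.1 for the operator $S$, with the origin moved to $q_0$ and with $\rho'$ in place of $\rho$. Let Algorithm 3.2 answer its separation queries. Let $n'=O(d\Lambda^2)$ be the resulting query bound from Theorem 3.1.

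By Theorem 3.2, the computation through the $t$-th answer is part of a valid run for $S$ on $K_t$. After the translation, $K_t$ satisfies (C1), and $S$ satisfies (C2) on it with constant $L_S$. Hence there cannot be an $(n'+1)$-th query.

The algorithm thus stops after some $t\le n'$ queries, and the whole computation is a valid run on $K_t$. It returns $x\in K_t$ with

$$\max_{y\in K_t}\langle Sy,x-y\rangle\le L_S\varepsilon .$$

Theorem 3.2(i) gives both required gap bounds. Each of the $t$ answers costs $O(d\Lambda^2)$ evaluations of $M$ and oracle calls. ∎

**Remark 3.2.** An $\varepsilon$-solution $x$ has the following properties.

(i) Its primal gap for $M$ is at most $2L_M\sqrt\varepsilon$. Indeed, for $y\in C$ and $0<s\le1$, testing $G_M(x)$ at $x+s(y-x)$ gives $\langle Mx,x-y\rangle\le G_M(x)/s+L_Ms$.

(ii) As $\varepsilon\to0$, all cluster points of $\varepsilon$-solutions solve (BVIP), by Lemma 2.1.

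(iii) Suppose that $S$ is $\alpha$-strongly monotone, and put $e=\operatorname{dist}(x,\Omega)$. Testing $G_S(x)$ at the midpoint of $P_\Omega x$ and $x^\dagger$ gives

$$\|x-x^\dagger\|\le e+2\sqrt{L_S(\varepsilon+e)/\alpha}.$$

A Hölder error bound for $G_M$ thus converts our estimates into distance estimates. We claim no distance rate without such a bound.

### 3.4 Strongly monotone upper levels

For the upper operators considered in [1], the factor $d^2$ can be reduced to $d$. We first build a substitute for the projection onto $\Omega$. In this subsection, $\mathbb R^d$ also counts as a half-space.

**Lemma 3.3.** *Assume (C1) and (C2). Given $v\in\mathbb R^d$, put $r=\|v\|+1$. One can compute a closed half-space $H\supset\Omega$ and a point $y\in C$ such that*

$$G_M(y)\le L_M\varepsilon,\qquad\|y-P_Hv\|\le\varepsilon/2 .$$

*This takes $O(d\log^3(dr/(\rho\varepsilon)))$ evaluations and oracle calls, and arithmetic polynomial in that number.*

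*Proof.* Put $\xi=\varepsilon^2/(72r)$. We maintain a point $y\in C$ with $G_M(y)\le L_M\xi$ and a half-space $H\supset\Omega\cup\{y\}$. Initially $H=\mathbb R^d$ and $y$ comes from Corollary 3.1. Write

$$s_-=\operatorname{dist}(v,H),\qquad s_+=\|y-v\|,\qquad s=(s_-+s_+)/2 .$$

Then $s_-\le s_+\le r$. Run $\mathrm{Search}(T,\{y\},\xi)$ with $T=B(v,s)\cap H$.

In case (a), find $y'\in[y,\hat q]$ with $\operatorname{dist}(y',T)\le2\xi$. Replace $(y,H)$ by $(y',H+B(0,2\xi))$. The gap bound persists by convexity. The new $s_+$ is at most $s+2\xi$, and $s_-$ falls by at most $2\xi$.

In case (b), let $H'$ be the returned half-space. The set $H\cap H'$ contains $\Omega\cup\{y\}$ and misses $B(v,s)$. Put $\pi=P_{H\cap H'}v$, and replace $H$ by $\{u:\langle v-\pi,u-\pi\rangle\le0\}$. The new $s_-$ exceeds $s$.

In both cases, $\Delta=s_+-s_-$ is replaced by a number at most $\Delta/2+4\xi$. After $\lceil\log_2(r/\xi)\rceil$ rounds we have $\Delta\le9\xi$. Since $y\in H$,

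$$\|y-P_Hv\|^2\le s_+^2-s_-^2\le18r\xi=\varepsilon^2/4 .$$

Theorem 3.1 gives the cost. ∎

We now run a subgradient extragradient iteration [3] for $S$ on these half-spaces.

**Theorem 3.4.** *Assume (C1)–(C3). Suppose also that $S$ is $\alpha$-strongly monotone and $\kappa\alpha$-Lipschitz on $\mathbb R^d$, where $\alpha$ and $\kappa$ are known, and take $L_S\ge\kappa\alpha$. Then an $\varepsilon$-solution can be computed with $O(\kappa\log(2/\varepsilon))$ evaluations of $S$ and*

$$O\Big(\kappa\,d\,\log^4\frac{dL_S}{\alpha\rho\varepsilon}\Big)$$

*evaluations of $M$ and oracle calls. The arithmetic cost is polynomial in the last quantity.*

*Proof.* Set $\vartheta=1/(2\kappa\alpha)$, $\chi=1-1/(3\kappa)$, $m=\lceil3\kappa\ln(2/\varepsilon)\rceil$ and $x_1=0$. For $k=1,\dots,m$, apply Lemma 3.3 to $v_k=x_k-\vartheta Sx_k$. With its output $(H_k,y_k)$, put

$$\pi_k=P_{H_k}v_k,\qquad x_{k+1}=P_{H_k}(x_k-\vartheta S\pi_k).$$

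Return the average $\bar y$ of the points $y_k$ with weights proportional to $\chi^{-k}$. By convexity, $\bar y\in C$ and $G_M(\bar y)\le L_M\varepsilon$.

Let $\omega\in\Omega\subset H_k$. The two projection inequalities give

$$\begin{aligned}\|x_{k+1}-\omega\|^2&\le\|x_k-\omega\|^2-\|x_k-\pi_k\|^2-\|x_{k+1}-\pi_k\|^2\\&\quad+2\vartheta\langle Sx_k-S\pi_k,x_{k+1}-\pi_k\rangle-2\vartheta\langle S\pi_k,\pi_k-\omega\rangle\\&\le\|x_k-\omega\|^2-\tfrac34\|x_k-\pi_k\|^2-\tfrac1\kappa\|\pi_k-\omega\|^2-2\vartheta\langle S\omega,\pi_k-\omega\rangle .\end{aligned}$$

The second step uses Lipschitz continuity and strong monotonicity. Since $\kappa\ge1$, the two subtracted squares in the last line add up to at least $\|x_k-\omega\|^2/(3\kappa)$. Therefore

$$2\vartheta\langle S\omega,\pi_k-\omega\rangle\le\chi\|x_k-\omega\|^2-\|x_{k+1}-\omega\|^2. \tag{3.7}$$

Multiply by $\chi^{-k}$ and sum. The right side telescopes to at most $\|x_1-\omega\|^2\le1$. Using $\|y_k-\pi_k\|\le\varepsilon/2$, we obtain

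$$\langle S\omega,\bar y-\omega\rangle\le\kappa\alpha\chi^m+L_S\varepsilon/2\le L_S\varepsilon .$$

Finally, $\|\pi_k-\omega\|\le2$. So (3.7) gives $\|x_k-\omega\|^2\le6L_S/\alpha$ by induction, and $\|v_k\|=O(L_S/\alpha)$. The cost bounds follow from Lemma 3.3. ∎

## 4 Examples and a lower bound

**Example 4.1.** Let $C=[0,1]$, $Sx=x-1$ and

$$M_ax=\max\{a,\tfrac12-x\},\qquad0<a\le\tfrac14 .$$

The mapping $M_a$ is positive, hence pseudomonotone on $\mathbb R$. It satisfies (C2) with $L_M=1$, and $\Omega=\{0\}$. Testing at $y=1/4$ gives $G_{M_a}(x)\ge(x-\tfrac14)/4$. Thus $x=1$ has primal gap $a$ and dual gap at least $3/16$.

Start either algorithm of [1] at $x_0=x_1=1$, with fixed admissible parameters. Its step sizes and contraction factors are bounded independently of $a$, and $M_a=a$ near $1$. By induction on $k$, each fixed iterate $x_k$ tends to $1$ as $a\to0$. So no iteration count guarantees $G_M\le1/8$ on this family. Theorem 3.4 reaches accuracy $\varepsilon$ with $O(\log^4(2/\varepsilon))$ evaluations for every $a$.

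**Example 4.2.** The linear dependence on $d$ in Corollary 3.1 and Theorem 3.4 cannot be improved by deterministic methods. We include the classical resisting-oracle argument [21] in our normalization.

Let $d\ge2$, $C=B(0,1/2)$, $m=\lfloor d/2\rfloor$ and $a=1/(2\sqrt m)$. Consider a deterministic algorithm with queries $x_1,\dots,x_{m-1}$ and output $x_m\in C$. Once $x_t$ is known, choose a unit vector $v_t$ orthogonal to $x_1,\dots,x_t$ and $v_1,\dots,v_{t-1}$. With $v_0=0$, put

$$Mx=\sum_{i=1}^m\langle v_i-v_{i-1},x\rangle v_i-av_1 .$$

The value $Mx_t$ involves only $v_1,\dots,v_t$, so the construction is consistent. The point $x^*=a\sum_iv_i$ lies in $C$ and satisfies $Mx^*=0$. The linear part $F$ of $M$ has norm at most $2$, and

$$\langle Fu,u\rangle=\tfrac12\sum_{i=1}^m\langle v_i-v_{i-1},u\rangle^2+\tfrac12\langle v_m,u\rangle^2 .$$

Hence $M$ is monotone and satisfies (C2) with $L_M=2$. Testing at $y=(x_m+x^*)/2$ gives

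$$G_M(x_m)\ge\tfrac14\langle F(x_m-x^*),x_m-x^*\rangle\ge\frac{a^2}{8}\ge\frac{L_M}{32d}.$$

Thus accuracy $\varepsilon<1/(32d)$ requires at least $\lfloor d/2\rfloor$ evaluations of $M$.

## 5 Applications to optimal control problems

The control problems of [1, Section 5] have infinitely many variables, but their operators depend only on the terminal state. Consider

$$\dot x(t)=Q(t)x(t)+W(t)p(t),\qquad x(0)=x_0\in\mathbb R^d,\qquad p\in V,$$

on a bounded time interval, where $Q$ and $W$ are continuous and $V\subset L^2$ is given by box constraints. Write the terminal state as $\mathcal Ap+b$. The reachable set $C=\mathcal AV+b$ is compact and convex.

Given terminal operators $M$ and $S$, define

$$\widetilde Mp=\mathcal A^*M(\mathcal Ap+b),\qquad\widetilde Sp=\mathcal A^*S(\mathcal Ap+b).$$

For $M=\nabla\Phi$, the mapping $\widetilde M$ is the gradient of the terminal cost used in [1]. Operators that are not gradients, as in games with terminal payoffs, are also allowed.

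**Corollary 5.1.** *Suppose that, after a translation and scaling of the state, $C$, $M$ and $S$ satisfy (C1)–(C3). Suppose that the convex problems $\min_{p\in V}\|\mathcal Ap+b-z\|^2$ can be solved exactly. Then one can compute a control whose two dual gaps for $(\widetilde M,\widetilde S)$ on $V$ are at most $L_M\varepsilon$ and $L_S\varepsilon$. This takes $O(d^2\Lambda^4)$ such convex problems and operator evaluations, where $d$ is the state dimension.*

*Proof.* If $p$ and $p'$ have terminal states $y$ and $y'$, then $\langle\widetilde Mp',p-p'\rangle=\langle My',y-y'\rangle$, and likewise for $S$. So the solution sets correspond, and a control has the same two gaps as its terminal state. The stated convex problems compute $P_C$ and provide a separation oracle. Apply Theorem 3.3, and solve one more such problem to obtain a control that reaches its output. ∎

## 6 Conclusions

Bilevel variational inequalities with Lipschitz pseudomonotone operators on a convex body in $\mathbb R^d$ can be solved in polynomial time with respect to their dual gaps. For one level, and for a strongly monotone upper level of fixed condition number, the number of evaluations is optimal in $d$ up to logarithmic factors among deterministic methods at high accuracy.

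The analysis assumes exact evaluations and real arithmetic, and its constants were not tuned for computation. We do not know whether the factor $d^2$ is necessary when both levels are merely pseudomonotone.

## References

1. Tan, B., Qin, X., Yao, J.-C.: Two modified inertial projection algorithms for bilevel pseudomonotone variational inequalities with applications to optimal control problems. Numer. Algorithms 88 (2021)
2. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody 12, 747–756 (1976)
3. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. 148, 318–335 (2011)
4. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, 473–504 (2001)
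5. Thong, D.V., Hieu, D.V.: A strong convergence of modified subgradient extragradient method for solving bilevel pseudomonotone variational inequality problems. Optimization 69, 1313–1334 (2020)
6. Samadi, S., Yousefian, F.: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. SIAM J. Optim. 35 (2025)
7. Dvurechensky, P., Marschner, M., Shtern, S., Staudigl, M.: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791
8. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35, 52–78 (2010)
9. Goffin, J.-L., Marcotte, P., Zhu, D.: An analytic center cutting plane method for pseudomonotone variational inequalities. Oper. Res. Lett. 20, 1–6 (1997)
10. Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. 60, 277–310 (2015)
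11. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
12. Soleymani, A., Farina, G., Jaillet, P.: Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691
13. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
14. Hartman, P., Stampacchia, G.: On some non-linear elliptic differential-functional equations. Acta Math. 115, 271–310 (1966)
15. Cottle, R.W., Yao, J.-C.: Pseudo-monotone complementarity problems in Hilbert space. J. Optim. Theory Appl. 75, 281–295 (1992)
16. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. 73, 291–341 (1996)
17. Lee, Y.T., Sidford, A., Wong, S.C.-W.: A faster cutting plane method and its implications for combinatorial and convex optimization. In: Proc. FOCS (2015)
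18. Daniilidis, A., Hadjisavvas, N.: Characterization of nonsmooth semistrictly quasiconvex and strictly quasiconvex functions. J. Optim. Theory Appl. 102, 525–536 (1999)
19. Konnov, I.V.: Combined Relaxation Methods for Variational Inequalities. Springer (2001)
20. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: Proc. NeurIPS (2018)
21. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity 8, 153–175 (1992)
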